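\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\pa}{pa}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Linear causal disentanglement of arbitrarily many \\ latent variables via third-order cumulants}
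\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear causal disentanglement models $p$ observed variables as linear mixtures of $q$ latent variables that follow a linear causal model. Given one perfect intervention per latent variable, the model is known to be identifiable even when $q>p$, by decomposing cumulants whose order grows with $q$. We show that neither the order nor the number of observed variables has to grow with $q$. For $p\geq3$, the first three cumulants generically identify every model with skewed errors whose latent graph has in-degree at most $p-1$, whatever its size, and in the presence of unknown measurement noise. The bound $p-1$ is exact, and the order three cannot be lowered. For cumulants up to a fixed order $d$, the threshold on the in-degree is asymptotic to $p^{d-2}/(d-2)!$. For well-conditioned models with mean-shifting interventions, we give a polynomial time algorithm that learns the graph, its weights and the mixing matrix from $O(\log q)$ incoherent mixtures. It uses about $q^3$ samples per context, which we prove is optimal up to logarithmic factors.
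\end{abstract}

\paragraph{MSC classes.} 15A69, 62H22, 62R01, 68Q32.

\section{Introduction}

A complex system often has many more interacting parts than we can measure separately. A cell, for example, has thousands of genes that can be perturbed one at a time, while an assay may report a small number of composite signals~\cite{CCC17}. In this paper we ask how few signals suffice to learn the causal structure of the whole system.

We work with \emph{linear causal disentanglement} (LCD)~\cite{SSBU23}, a basic model of causal representation learning~\cite{SLB21}. The observed variables $X\in\R^p$ and the latent variables $Z\in\R^q$ satisfy
\[
X=FZ,\qquad Z=\Lambda Z+\epsilon .
\]
The errors $\epsilon_1,\ldots,\epsilon_q$ are independent, and $\lambda_{i,j}\neq0$ exactly when $j\to i$ is an edge of a directed acyclic graph (DAG) $\Gcal$. The case $\Lambda=0$ is independent component analysis (ICA)~\cite{Com94}.

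Squires, Seigal, Bhate and Uhler~\cite{SSBU23} proved that one perfect intervention per latent node identifies the model when $F$ is injective. Leyes Carreno, Meroni and Seigal~\cite{LMS24} removed injectivity, for non-Gaussian errors. They decompose a higher-order cumulant in each context and then align the factors. A symmetric tensor of order $d$ has $\binom{p+d-1}{d}$ distinct entries, so it can determine $q$ generic factors only if
\begin{equation}\label{eq:barrier}
q\leq \frac1p\binom{p+d-1}{d}.
\end{equation}
With ten observed variables and third cumulants, this allows at most $22$ latent variables. Larger systems call for higher orders, which quickly become hard to estimate.

We show that the bound~\eqref{eq:barrier} does not limit LCD. Our method never decomposes the cumulant of a context. It works with differences between contexts, and its reach depends on the number of parents of a node rather than the number of nodes.

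\paragraph{The setup.}
There is a known observational context $k=0$, and one further context for each latent node, in which that node receives a perfect intervention. The targets are unknown. Since latent nodes have no intrinsic labels, we label each node by the context that targets it. We observe the distributions of
\begin{equation}\label{eq:setup}
X^{(k)}=FZ^{(k)}+\eta,\qquad Z^{(k)}=\Lambda^{(k)}Z^{(k)}+\epsilon^{(k)},\qquad k=0,\ldots,q.
\end{equation}
Here $\Lambda^{(0)}=\Lambda$ and $\epsilon^{(0)}=\epsilon$. For $k\in[q]$, the matrix $\Lambda^{(k)}$ is $\Lambda$ with row $k$ set to zero, and $\epsilon^{(k)}$ is $\epsilon$ with $\epsilon_k$ replaced by a new independent error $\epsilon_k'$. The measurement noise $\eta$ is independent of the errors. Its distribution on $\R^p$ is unknown and is the same in all contexts. The setup of~\cite{LMS24} has $\eta=0$.

For an invertible diagonal matrix $M$, replacing $(F,\Lambda,\epsilon,\epsilon')$ by $(FM,M^{-1}\Lambda M,M^{-1}\epsilon,M^{-1}\epsilon')$ leaves the observations unchanged. We call this a \emph{rescaling}. Identifiability means uniqueness up to rescaling. We write $\kappa_e$ for the cumulant of order $e$, and fix an order $d\geq3$.

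\begin{assumption}\label{ass:main}
~
\begin{enumerate}
\item[(a)] The errors and $\eta$ have finite $d$-th moments, and $\kappa_d(\epsilon_j)\neq0$ for all $j$.
\item[(b)] For each $k$, the errors $\epsilon_k$ and $\epsilon'_k$ differ in their variance or in their $d$-th cumulant.
\item[(c)] The entries of $F$ and the non-zero entries of $\Lambda$ are generic. That is, they lie outside a proper algebraic subset, which may depend on $\Gcal$ and on the cumulants of the errors.
\end{enumerate}
\end{assumption}

\begin{problem}\label{prob:main}
Fix $p$ and $d$. For which models~\eqref{eq:setup} can $\Gcal$, $F$ and $\Lambda$ be recovered from the cumulants of order at most $d$? At what computational and statistical cost?
\end{problem}

\paragraph{Main results.}
A parent $j$ of $k$ is \emph{covering} if the edge $j\to k$ is the only directed path from $j$ to $k$. Put
\[
N_e=\binom{p+e-2}{e}.
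\]

\begin{definition}
A DAG is \emph{$(p,d)$-sparse} if every node has fewer than $N_{d-1}$ parents, of which at most $N_{d-2}$ are covering.
\end{definition}

For $p\geq3$ we have $N_{d-2}<N_{d-1}$, so every DAG of in-degree at most $N_{d-2}$ is $(p,d)$-sparse. The size, depth and out-degree of the DAG are unrestricted.

\begin{theorem}\label{thm:main}
Let $p,d\geq3$ and let $q$ be arbitrary. Consider LCD under Assumption~\ref{ass:main}, with a $(p,d)$-sparse DAG. Then the cumulants of orders $2$ and $d$ of $X^{(0)},\ldots,X^{(q)}$ identify $\Gcal$, $F$ and $\Lambda$. More precisely, any model on a $(p,d)$-sparse DAG that satisfies Assumption~\ref{ass:main}(a) and has these cumulants has the same DAG and, up to rescaling, the same $F$ and $\Lambda$.
\end{theorem}

The competing model need not be generic. For a DAG of in-degree $\Delta\geq2$, the theorem applies with $\Delta+1$ observed variables and order three. It also applies with three observed variables and order $\Delta+1$. For example, ten observed variables and cumulants of orders two and three identify any number of latent variables with up to nine parents each. The following is a converse.

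\begin{theorem}\label{thm:converse}
Let $p,d\geq2$, let $\Delta>\binom{p+d-2}{d-2}-(d-1)$, and let $q>\Delta+\binom{p+d-1}{d}$. There is a DAG on $q$ nodes, of in-degree $\Delta$, for which $F$ is not identifiable from the cumulants of orders $1,\ldots,d$. This holds for generic $F$ and $\Lambda$ and for errors with infinite support and generic cumulants, even if $\Gcal$ is known and $\eta=0$.
\end{theorem}

For $d=2$, a single edge already destroys identifiability once $q$ is large. So three is the lowest order for which a result like Theorem~\ref{thm:main} can hold. Let $\Delta(p,d)$ be the largest $\Delta$ such that, for every $q$, the cumulants up to order $d$ generically identify the models of in-degree at most $\Delta$, among all such models satisfying Assumption~\ref{ass:main}(a). The two theorems give $\binom{p+d-4}{d-2}\leq\Delta(p,d)\leq\binom{p+d-2}{d-2}-(d-1)$.

\begin{corollary}\label{cor:threshold}
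For every $p\geq3$ we have $\Delta(p,3)=p-1$. For fixed $d\geq3$ and $p\to\infty$, we have $\Delta(p,d)\sim p^{d-2}/(d-2)!$.
\end{corollary}

We next consider estimation from samples. We replace Assumption~\ref{ass:main} by quantitative conditions, with constants $L\geq1$ and $\mu\in(0,1)$. Let $f_j$ be the $j$-th column of $F$.

\begin{assumption}\label{ass:stable}
~
\begin{enumerate}
\item[(a)] Each intervention shifts the mean of its target. The latent variables are scaled so that $\E Z^{(k)}_k-\E Z_k^{(0)}=1$.
\item[(b)] All errors have sixth central moment at most $L$. Moreover $|\kappa_3(\epsilon_j)|\geq1/L$ for all $j$, and $\E\|\eta-\E\eta\|^6\leq Lq^3$.
\item[(c)] Every edge has $|\lambda_{i,j}|\geq1/L$. Every row and column of $I-\Lambda$ and of $(I-\Lambda)^{-1}$ has $\ell_1$ norm at most $L$.
\item[(d)] We have $1/L\leq\|f_j\|\leq L$, and $|\langle f_i,f_j\rangle|\leq\mu$ for $i\neq j$.
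\end{enumerate}
\end{assumption}

Part (b) allows noise as large as the total signal. Part (c) holds with $L=4\Delta$ for any DAG with in-degree and out-degree at most $\Delta$ and weights of magnitude between $1/(4\Delta)$ and $1/(2\Delta)$. By Hoeffding's inequality, part (d) holds with high probability for a matrix of independent random entries $\pm1/\sqrt p$ once $p$ is a large enough multiple of $\mu^{-2}\log q$. So $q$ may be exponential in $p$.

\begin{theorem}\label{thm:samples}
For every sufficiently large $L$ there are constants $\mu$ and $C$, depending only on $L$, with the following properties.
\begin{enumerate}
\item[(i)] Let $\delta,\alpha\in(0,1)$, and take $n\geq Cq^3\delta^{-2}\log(q/\alpha)$ samples per context from a model satisfying Assumption~\ref{ass:stable}. An algorithm running in time polynomial in $p,q,n$ returns, with probability at least $1-\alpha$, the DAG $\Gcal$ exactly and every entry of $\Lambda$ and column of $F$ to within $\delta$.
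\item[(ii)] Let $C\log q\leq p\leq q/C$ and $\delta\leq1/C$. Any estimator that finds the entries of $\Lambda$ to within $\delta$ with probability $2/3$, for all models satisfying Assumption~\ref{ass:stable}, needs $n\geq C^{-1}(q/p)^3\delta^{-2}$ samples per context.
\end{enumerate}
\end{theorem}

When $p$ is of order $\log q$, the two bounds agree up to logarithmic factors. Since $F$ is not injective, all our results concern the model, and not the values of $Z$ in individual samples.

\paragraph{Related work.}
The closest result is the identifiability theorem for perfect interventions in~\cite{LMS24}. It allows every DAG and $p=2$, at the price of~\eqref{eq:barrier}. Its algorithm for $q>p$ searches over $2^qq!$ signed permutations and has no finite-sample analysis. Tensor methods for overcomplete ICA~\cite{DCC07,WS24} are also subject to~\eqref{eq:barrier}. Similarly, the cumulant order in~\cite{SRD24} grows with the number of latent confounders. The results of~\cite{BRR23,VAS24} allow non-linear mixing but keep it injective. So do the finite-sample guarantees for linear mixing of Acart\"urk et al.~\cite{AVST24} and of Lee, Jin and Aragam~\cite{LJA26}. The latter reduce the number of \emph{contexts} to $O(\log q)$ using multi-node interventions, whereas we reduce the number of observed variables.

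We use several known ideas. That a single-node intervention causes a low-rank change is central to~\cite{SSBU23,LMS24}. Reading a coefficient from a ratio of third cumulants goes back to Geary~\cite{Gea42}. Our tangent space argument is in the spirit of the criteria for generic identifiability of tensors in~\cite{CO12}. The estimator uses incoherence as in sparse recovery~\cite{DE03}, a linear program modelled on~\cite{CLL11}, and the median of means~\cite{HS16}. The sample lower bound uses moment matching as in~\cite{WY20}.

\paragraph{Outline.}
Section~\ref{sec:cumulants} describes the differences of cumulants between contexts. Section~\ref{sec:recovery} proves Theorems~\ref{thm:main} and~\ref{thm:converse}. Section~\ref{sec:algorithm} gives two algorithms and proves Theorem~\ref{thm:samples}. Section~\ref{sec:outlook} lists open problems.

\section{Coupled cumulants}\label{sec:cumulants}

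Let $S_e$ be the space of real forms of degree $e$ in $t=(t_1,\ldots,t_p)$. We identify a vector $a\in\R^p$ with the linear form $\langle a,t\rangle$, and the symmetric tensor $\kappa_e(X)$ with the form $\kappa_e(\langle X,t\rangle)\in S_e$. For a non-zero linear form $x$, the quotient $S_e/xS_{e-1}$ has dimension $N_e$.

Put $B=(I-\Lambda)^{-1}$ and $A=FB$. We write $b_{k,j}$ for the entries of $B$ and $a_j$ for the columns of $A$. The change of coordinates between $(F,\Lambda)$ and $(A,\Lambda)$ is polynomial in both directions, so it preserves genericity. We have $b_{k,k}=1$ and
\begin{equation}\label{eq:recursion}
b_{k,j}=\sum_{i\in\pa(k)}\lambda_{k,i}\,b_{i,j}\qquad\text{for } j\neq k,
\end{equation}
where $\pa(k)$ is the set of parents of $k$. This entry vanishes unless $j$ is an ancestor of $k$. It equals $\lambda_{k,j}\neq0$ if $j$ is a covering parent. We abbreviate
\[
v_j=\kappa_2(\epsilon_j),\qquad v_j'=\kappa_2(\epsilon'_j),\qquad w_j=\kappa_d(\epsilon_j),\qquad w'_j=\kappa_d(\epsilon'_j).
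\]

\subsection{Differences of cumulants}

\begin{proposition}\label{prop:difference}
For $k\in[q]$, the form $D^{(k)}_e:=\kappa_e(X^{(k)})-\kappa_e(X^{(0)})$ is
\begin{equation}\label{eq:difference}
D_e^{(k)}=\sum_{j\neq k}\kappa_e(\epsilon_j)\big((a_j-b_{k,j}a_k)^e-a_j^e\big)+\big(\kappa_e(\epsilon_k')-\kappa_e(\epsilon_k)\big)a_k^e .
\end{equation}
In particular, it is divisible by $a_k$ and does not depend on $\eta$.
\end{proposition}

\begin{proof}
Let $Z=B\epsilon$ and let $\mathbf e_k$ be the $k$-th unit vector. The vector $Z+(\epsilon_k'-Z_k)B\mathbf e_k$ has $k$-th entry $\epsilon_k'$ and satisfies the structural equations of all other nodes. Hence it is $Z^{(k)}$, and
\begin{equation}\label{eq:coupling}
X^{(k)}=X^{(0)}+(\epsilon'_k-Z_k)a_k=\sum_{j\neq k}(a_j-b_{k,j}a_k)\epsilon_j+a_k\epsilon_k'+\eta .
\end{equation}
The claim follows because cumulants add over independent summands.
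\end{proof}

Set $x=a_k$ and, for $j\neq k$,
\[
y_{k,j}=w_jb_{k,j},\qquad z_{k,j}=w_jb_{k,j}^2 .
\]
Since $d\geq3$, expanding~\eqref{eq:difference} gives
\begin{equation}\label{eq:jet}
\frac{D_d^{(k)}}{x}\equiv-d\sum_{j\neq k}y_{k,j}\,a_j^{d-1}+\binom d2\,x\sum_{j\neq k}z_{k,j}\,a_j^{d-2}\pmod{x^2}.
\end{equation}

\begin{example}
Suppose that node $1$ is the only ancestor of node $2$, and let $\lambda=\lambda_{2,1}$. For $d=3$,
\[
D_2^{(2)}=-2v_1\lambda\,a_1a_2+\star\,a_2^2,\qquad D_3^{(2)}=-3w_1\lambda\,a_1^2a_2+3w_1\lambda^2a_1a_2^2+\star\,a_2^3,
\]
where the coefficients $\star$ involve the unknown error $\epsilon_2'$. Given $a_1$ and $a_2$, the quadratic shows only the product $v_1\lambda$. The cubic shows both $w_1\lambda$ and $w_1\lambda^2$, and hence $\lambda$.
\end{example}

In general the sums in~\eqref{eq:jet} run over all ancestors of $k$. Their number is unbounded, while the forms lie in a space of fixed dimension. So the coefficients cannot be read off as in the example. Section~\ref{sec:recovery} deals with this.

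\subsection{Common factors}

Two orders together recover the columns of $A$, one context at a time.

\begin{proposition}\label{prop:factor}
Under Assumption~\ref{ass:main}, the forms $D_2^{(k)}$ and $D_d^{(k)}$ are not both zero, and $a_k$ is their only common linear factor, up to scale. The exceptional parameters lie in a hypersurface defined over $\K_0:=\Q(v,v',w,w')$.
\end{proposition}

\begin{proof}
Put $x=a_k$, $c_2=v_k'-v_k$ and $c_d=w_k'-w_k$, so that $(c_2,c_d)\neq(0,0)$. If $k$ has no parents, the two forms are $c_2x^2$ and $c_dx^d$, and we are done. Otherwise $D_2^{(k)}=x\ell$, where
\[
\ell=\Big(c_2+\sum_{j\neq k}v_jb_{k,j}^2\Big)x-2\sum_{j\neq k}v_jb_{k,j}a_j .
\]
It suffices to show that $\ell\neq0$ and $\ell\nmid D_d^{(k)}$. This says that the linear map $(g,c)\mapsto\ell g+cD_d^{(k)}$ on $S_{d-1}\oplus\R$ is injective. Its maximal minors are polynomials in $(A,\Lambda)$ over $\K_0$, so one point where it is injective suffices.

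Choose a parent $j$ of $k$. Let $\lambda_{k,j}=b\neq0$, set all other weights to zero, and take $a_j$ and $x$ linearly independent. We have $v_j>0$ because $w_j\neq0$, so $\ell\neq0$. Put $s=c_2/(2v_jb)$. At a point $t$ with $x(t)=1$ and $a_j(t)=s+b/2$, we have $\ell(t)=0$ and
\[
D_d^{(k)}(t)=w_j\big((s-b/2)^d-(s+b/2)^d\big)+c_d .
\]
Let $b\to0$. If $c_2\neq0$, this value is asymptotic to $-dw_jbs^{d-1}$, which is unbounded since $d\geq3$. If $c_2=0$, it tends to $c_d\neq0$. In both cases $\ell\nmid D_d^{(k)}$ for small $b$.
\end{proof}

\begin{remark}[General position]\label{rmk:position}
Suppose that the entries of $A$ are algebraically independent over $\Q$. Then any $N_e$ or fewer of the forms $a_j^e$, $j\neq k$, are linearly independent modulo $a_k$. Indeed, this is a Zariski open condition defined over $\Q$. It is non-empty because powers of linear forms span $S_e$.
\end{remark}

\section{Recovery via interventions}\label{sec:recovery}

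\subsection{A rigidity property}

The many forms $a_j^{d-1}$ satisfy many linear relations. We show that a family of coefficients with few parameters contains no non-trivial relation, even when the parameters are chosen as functions of~$A$.

\begin{proposition}\label{prop:rigidity}
Let $p,d\geq3$, and let $\K\subset\R$ be a field over which the entries of $A$ are algebraically independent. Fix $k$ and put $x=a_k$. For $j\neq k$, let $\alpha_j,\beta_j\in\K[\zeta_1,\ldots,\zeta_m]$, and define
\[
\Psi(\zeta)=\sum_{j\neq k}\Big(\alpha_j(\zeta)\,a_j^{d-1}+\beta_j(\zeta)\,x\,a_j^{d-2}\Big).
\]
Assume that $m<N_{d-1}+N_{d-2}$. If $x^2$ divides $\Psi(\zeta^*)$ for some $\zeta^*\in\R^m$, then $\alpha_j(\zeta^*)=0$ for all $j\neq k$.
\end{proposition}

\begin{proof}
Suppose that $J=\{j\mid\alpha_j(\zeta^*)\neq0\}$ is non-empty. Modulo $x$, the forms $a_j^{d-1}$ with $j\in J$ are linearly dependent. Remark~\ref{rmk:position} gives $|J|>N_{d-1}\geq N_{d-2}$, and then shows that
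\begin{equation}\label{eq:span}
\{a_j^{d-2}\mid j\in J\}\quad\text{spans}\quad S_{d-2}/xS_{d-3}.
\end{equation}
Let $V=S_{d-1}/x^2S_{d-3}$, a space of dimension $N_{d-1}+N_{d-2}$. Let $T\subset V$ be the real span of the $m$ forms $\Psi_\nu=\frac{\partial\Psi}{\partial\zeta_\nu}(\zeta^*)$. We prove that $T=V$, which contradicts the bound on $m$.

Fix $j\in J$ and $i\in[p]$. Differentiation with respect to the entry $A_{i,j}$ is a derivation of the field $\K(A)$. In characteristic zero it extends to a derivation $\partial$ of the finitely generated extension $\K(A,\zeta^*)$, see~\cite[Chapter VIII, \S5]{Lan02}. Let $\partial$ act on forms through their coefficients. Then $\partial$ vanishes on $\K$, we have $\partial a_j=t_i$, and $\partial a_l=0$ for $l\neq j$. In particular $\partial x=0$.

Write $\Psi(\zeta^*)=x^2g$, where $g$ has coefficients in $\K(A,\zeta^*)$. Applying $\partial$ gives
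\[
t_ih_j+\sum_{\nu=1}^m(\partial\zeta_\nu^*)\,\Psi_\nu=x^2\,\partial g,\qquad
h_j:=(d-1)\alpha_j(\zeta^*)\,a_j^{d-2}+(d-2)\beta_j(\zeta^*)\,x\,a_j^{d-3}.
\]
Hence $t_ih_j\in T$. As $i$ was arbitrary, $\ell h_j\in T$ for every linear form $\ell$ and every $j\in J$.

Take $\ell=x$. In $V$, the form $xh_j$ is a non-zero multiple of $xa_j^{d-2}$. By~\eqref{eq:span}, the space $T$ therefore contains $xS_{d-2}/x^2S_{d-3}$, which is the kernel of the map $V\to S_{d-1}/xS_{d-2}$. Now let $\ell$ vary. Modulo $x$, the form $\ell h_j$ is a non-zero multiple of $\ell a_j^{d-2}$. By~\eqref{eq:span} again, $T$ maps onto $S_{d-1}/xS_{d-2}$. Thus $T=V$.
\end{proof}

\subsection{Sparse graphs}

Once a competing model agrees with the true one on the ancestors of a node, it has few parameters left with which to fit the context of that node.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first assume that the entries of $A$ and the non-zero entries of $\Lambda$ are algebraically independent over $\K_0$, and put $\K=\K_0(\Lambda)$. Mark the quantities of the competing model with tildes. Both $D_2^{(k)}$ and $D_d^{(k)}$ are multiples of $\wt a_k$. By Proposition~\ref{prop:factor}, $\wt a_k$ is a non-zero multiple of $a_k$. After rescaling the competing model, $\wt A=A$.

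We prove the following claim by induction along a topological order of $\wt\Gcal$:
\begin{equation}\label{eq:claim}
\wt b_{k,j}=b_{k,j}\ \text{ for all } j,\qquad\text{and}\qquad\wt w_j=w_j\ \text{ for all ancestors } j\text{ of }k\text{ in }\wt\Gcal .
\end{equation}
Let $P_0\subset P\subset H$ be the sets of covering parents, parents and ancestors of $k$ in $\wt\Gcal$. They may be empty. Assume the claim for all nodes in $P$. Every $j\in H\setminus P_0$ is an ancestor in $\wt\Gcal$ of a node in $P$, so
\begin{equation}\label{eq:known}
\wt w_j=w_j\qquad\text{for } j\in H\setminus P_0.
\end{equation}
For $j\neq k$, equation~\eqref{eq:recursion} gives $\wt b_{k,j}=\sum_{i\in P}\wt\lambda_{k,i}\,b_{i,j}$, and this is zero for $j\notin H$. It follows that all $\wt y_{k,j}$ and $\wt z_{k,j}$ are values of polynomials over $\K$ at the point
\[
\zeta^*=\big((\wt\lambda_{k,i})_{i\in P},\ (\wt w_j)_{j\in P_0}\big).
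\]
This point has $|P|+|P_0|<N_{d-1}+N_{d-2}$ coordinates. The true values $y_{k,j}$ and $z_{k,j}$ lie in $\K$. Subtracting the expressions~\eqref{eq:jet} for the two models gives
\begin{equation}\label{eq:compare}
-d\sum_{j\neq k}(y_{k,j}-\wt y_{k,j})\,a_j^{d-1}+\binom d2\,x\sum_{j\neq k}(z_{k,j}-\wt z_{k,j})\,a_j^{d-2}\equiv0\pmod{x^2}.
\end{equation}
By Proposition~\ref{prop:rigidity}, $y_{k,j}=\wt y_{k,j}$ for all $j\neq k$.

Consider $j\notin P_0\cup\{k\}$. If $j\in H$, then~\eqref{eq:known} and $w_j\neq0$ give $b_{k,j}=\wt b_{k,j}$. If $j\notin H$, then $\wt y_{k,j}=0$, so $b_{k,j}=0=\wt b_{k,j}$. In both cases $z_{k,j}=\wt z_{k,j}$. Thus~\eqref{eq:compare} reduces to
\[
\sum_{j\in P_0}(z_{k,j}-\wt z_{k,j})\,a_j^{d-2}\equiv0\pmod x .
\]
Since $|P_0|\leq N_{d-2}$, Remark~\ref{rmk:position} gives $z_{k,j}=\wt z_{k,j}$ for $j\in P_0$. For such $j$ we also have $y_{k,j}=\wt y_{k,j}=\wt w_j\wt\lambda_{k,j}\neq0$. Therefore
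\[
\wt b_{k,j}=z_{k,j}/y_{k,j}=b_{k,j},\qquad\wt w_j=y_{k,j}^2/z_{k,j}=w_j .
\]
This proves~\eqref{eq:claim}. Hence $\wt B=B$, so $\wt\Lambda=\Lambda$, $\wt\Gcal=\Gcal$ and $\wt F=A(I-\Lambda)=F$.

It remains to pass to generic parameters. The argument used the competing errors only through the real numbers $\wt v,\wt v',\wt w,\wt w'$, with all $\wt w_j\neq0$. Consider the set of $(A,\Lambda)$ for which some such numbers, and some $(\wt A,\wt\Lambda)$ on a $(p,d)$-sparse DAG that is not a rescaling of $(A,\Lambda)$, give the same forms~\eqref{eq:difference} for $e=2,d$. It is a projection of a semialgebraic set, hence semialgebraic. We have shown that it contains no point whose coordinates are algebraically independent over the countable field $\K_0$. Those points are dense, so the set has empty interior. A semialgebraic set with empty interior lies in a proper algebraic subset~\cite[Chapter 2]{BCR98}.
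\end{proof}

\begin{remark}
The proof uses the sparsity of $\wt\Gcal$ only. If any sparse model satisfying Assumption~\ref{ass:main}(a) fits the cumulants of a generic model, then it is the true one. In this sense sparsity need not be known in advance.
\end{remark}

\begin{remark}
Suppose that interventions are available only on a set $U$ of nodes that is closed under taking ancestors. By~\eqref{eq:coupling}, the terms $a_j\epsilon_j$ with $j\notin U$ can be absorbed into $\eta$. If the induced DAG on $U$ is $(p,d)$-sparse, Theorem~\ref{thm:main} recovers it and its weights, however large or dense the rest of the graph is.
\end{remark}

\subsection{Too many parents}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $k=\Delta+1$. Take the DAG with edges $j\to k$ of weight $\lambda_j$, for $j\in[\Delta]$, and no other edges. It has at least $\binom{p+d-1}{d}$ isolated nodes. We keep $A$ fixed and deform $\lambda=(\lambda_1,\ldots,\lambda_\Delta)$ together with the errors.

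Put $x=a_k$ and $u_{j,e}=\kappa_e(\epsilon_j)\lambda_j$, for $j\in[\Delta]$ and $2\leq e\leq d$. By~\eqref{eq:difference},
\[
D_e^{(k)}=-e\,x\sum_{j=1}^\Delta u_{j,e}\,a_j^{e-1}+x^2Q_e+\big(\kappa_e(\epsilon_k')-\kappa_e(\epsilon_k)\big)x^e,
\]
where
\[
Q_e=\sum_{j=1}^\Delta\sum_{m=2}^e(-1)^m\binom em u_{j,e}\,\lambda_j^{m-1}x^{m-2}a_j^{e-m}\in S_{e-2}.
\]
For fixed $A$ and $u$, consider the polynomial map that sends $\lambda\in\R^\Delta$ to the classes of $Q_e$ in $S_{e-2}/\R x^{e-2}$, for $2\leq e\leq d$. Its target has dimension
\[
\sum_{e=2}^d\left(\binom{p+e-3}{e-2}-1\right)=\binom{p+d-2}{d-2}-(d-1)<\Delta .
\]
At generic $(A,u,\lambda)$ its Jacobian has locally constant rank. So the map is constant on a smooth curve through $\lambda$. Move $\lambda$ along this curve and, for each $e=2,\ldots,d$, make the following continuous adjustments in turn.
\begin{enumerate}
\item For $j\in[\Delta]$, set $\kappa_e(\epsilon_j)=u_{j,e}/\lambda_j$, so that $u$ is unchanged.
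\item Change $\kappa_e(\epsilon_j)$ at the isolated nodes so that $\kappa_e(X^{(0)})=\sum_j\kappa_e(\epsilon_j)a_j^e$ is unchanged. This is possible because their forms $a_j^e$ span $S_e$.
\item The form $D_e^{(k)}$ has changed by a multiple of $x^e$. Cancel it by changing $\kappa_e(\epsilon_k')$.
\item For $j\neq k$, change $\kappa_e(\epsilon'_j)$ so that $D_e^{(j)}=(\kappa_e(\epsilon'_j)-\kappa_e(\epsilon_j))a_j^e$ is unchanged.
\end{enumerate}
Keep the means of all errors, except that of $\epsilon_k'$, which we adjust to preserve $D_1^{(k)}\in\R x$. All cumulants of order at most $d$ are now unchanged in every context.

Small changes of this kind are realized by distributions. Indeed, if a law $\pi$ has infinite support, then $1,s,\ldots,s^d$ have a positive definite Gram matrix under $\pi$ restricted to a large interval $\mathcal I$. The measures $(1+h\mathbf 1_{\mathcal I})\pi$, for small polynomials $h$ of degree at most $d$, are positive and attain all nearby values of the moments of orders $0,\ldots,d$.

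Some $\lambda_j$ varies along the curve. The direction of $f_j=a_j-\lambda_ja_k$ then varies too, so the resulting mixing matrices are not rescalings of each other.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

\subsection{Recovery from exact cumulants}

Under a slightly stronger bound on the in-degree, the recovery reduces to linear algebra. For $d=3$, the hypotheses below hold if $p\geq\Delta+2$, and also if $p=\Delta+1\geq5$.

\begin{proposition}\label{prop:exact}
In the setting of Theorem~\ref{thm:main}, let $\Gcal$ have in-degree at most $\Delta$, where $\Delta\leq N_{d-2}$ and $2\Delta<N_{d-1}$. Then $\Gcal$, $F$ and $\Lambda$ can be computed by finding $q$ common linear factors and solving $O(q^{\Delta+1})$ linear systems in at most $2\Delta$ unknowns.
\end{proposition}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, the parameters for which the procedure fails form a semialgebraic set, so we may assume algebraic independence. Proposition~\ref{prop:factor} gives $A$, up to rescaling.

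We next find the vectors $y_k=(y_{k,j})_j$, where $y_{k,k}=0$. Let $U$ be the set of nodes for which $y_k$ is known, initially empty. Search for $k\notin U$ and $P\subset U$ with $|P|\leq\Delta$ such that the linear system
\begin{equation}\label{eq:test}
D_d^{(k)}/a_k\equiv-d\sum_{j\neq k}c_j\,a_j^{d-1}\pmod{a_k},\qquad c\in\operatorname{span}\{\mathbf e_i,\,y_i\mid i\in P\},
\end{equation}
has a solution. Set $y_k=c$, add $k$ to $U$, and repeat. No pair $(k,P)$ needs to be tested twice.

The search succeeds. Some $k\notin U$ has all its parents in $U$, and $y_k=\sum_{i\in\pa(k)}\lambda_{k,i}(w_i\mathbf e_i+y_i)$ by~\eqref{eq:recursion}. To see that every solution is correct, note that by induction $c$ is supported on $U$, and that $\sum_{j\neq k}(y_{k,j}-c_j)a_j^{d-1}$ is divisible by $a_k$. If $q-1\leq N_{d-1}$, then $c=y_k$ by Remark~\ref{rmk:position}. Otherwise, adding a suitable combination of $N_{d-2}$ of the forms $a_ka_j^{d-2}$ makes the sum divisible by $a_k^2$. There are at most $2\Delta+N_{d-2}$ parameters in total, so Proposition~\ref{prop:rigidity} gives $c=y_k$.

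The support of $y_k$ contains the covering parents of $k$. Hence the nodes enter $U$ in a topological order, and we go through them again in this order. At node $k$, equation~\eqref{eq:jet} gives $\sum_jy_{k,j}^2\,w_j^{-1}a_j^{d-2}$ modulo $a_k$. We solve for those $w_j^{-1}$ with $y_{k,j}\neq0$ that are still unknown. An ancestor $j$ that is not a covering parent of $k$ is a covering parent of an earlier node, namely its successor on a longest path to $k$, so $w_j$ has already been found. There are thus at most $\Delta$ unknowns, and the solution is unique by Remark~\ref{rmk:position}. Finally, $b_{k,j}=y_{k,j}/w_j$ for the non-zero $y_{k,j}$, and $\Lambda=I-B^{-1}$ and $F=AB^{-1}$.
\end{proof}

\subsection{The incoherent case}

With inexact input, the procedure above could amplify errors at each level of the DAG. We now give a method whose error does not depend on the size or depth of the graph. It treats all nodes at once, and alternates between fitting the cumulants and imposing the causal structure.

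Let $d=3$ and let Assumption~\ref{ass:stable} hold. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_1$ for the sum of the absolute values of its entries. The letter $C$ denotes constants that depend only on $L$. By~\eqref{eq:coupling} and Assumption~\ref{ass:stable}(a), we have $D_1^{(k)}=a_k$. Define the linear map
\[
T_k(y,z,s)=-3a_k\sum_{j\neq k}y_j\,a_j^2+3a_k^2\sum_{j\neq k}z_j\,a_j+s\,a_k^3
\]
on $\R^{q-1}\times\R^{q-1}\times\R$. Then $D_3^{(k)}=T_k\theta_k$, where
\[
\theta_k=\Big((y_{k,j})_{j\neq k},\ (z_{k,j})_{j\neq k},\ w'_k-w_k-\sum_{j\neq k}w_jb_{k,j}^3\Big).
\]
Since $|w_j|,|w_j'|\leq L$, we have $\|\theta_k\|_1\leq r_0:=5L^4$. Also $\|a_j\|\leq L^2$. The map $T_k$ can have a large kernel, but it satisfies the following bound.

\begin{proposition}\label{prop:incoherent}
For all $k$ and $\theta$, we have $\|\theta\|\leq L^6\|T_k\theta\|+3L^{11}\sqrt\mu\,\|\theta\|_1$.
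\end{proposition}

\begin{proof}
Let $\theta=(y,z,s)$. Let $\Theta$ be the symmetric $q\times q\times q$ tensor with $\Theta_{k,j,j}=-y_j$, $\Theta_{k,k,j}=z_j$ and $\Theta_{k,k,k}=s$, and with no other non-zero entries up to symmetry. Then $\|\theta\|\leq\|\Theta\|$ and $\|\Theta\|_1\leq3\|\theta\|_1$. Put $Y=B^{\otimes3}\Theta$, so that $T_k\theta=F^{\otimes3}Y$.

The bound on the columns of $B$ gives $\|Y\|_1\leq L^3\|\Theta\|_1$. The bounds on the rows and columns of $I-\Lambda$ show that its operator norm is at most $L$, so $\|\Theta\|\leq L^3\|Y\|$. The matrix $(F^\top F)^{\otimes3}$ has diagonal entries at least $L^{-6}$, and its other entries have magnitude at most $\mu L^4$. Hence
\[
\|T_k\theta\|^2\geq L^{-6}\|Y\|^2-\mu L^4\|Y\|_1^2 .
\]
So $\|Y\|\leq L^3\|T_k\theta\|+L^5\sqrt\mu\,\|Y\|_1$, and the claim follows.
\end{proof}

The input to the algorithm consists of vectors $\wh a_k$ and symmetric tensors $\wh D_k$ with
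\begin{equation}\label{eq:input}
\|\wh a_k-a_k\|\leq\delta,\qquad\|\wh D_k-D_3^{(k)}\|\leq\delta\qquad\text{for all }k.
\end{equation}
Let $\wh T_k$ be $T_k$ with each $a_j$ replaced by $\wh a_j$. The algorithm keeps centers $\theta_k^\circ$ and a radius $r$, initially $\theta_k^\circ=0$ and $r=r_0$. Each round consists of four steps, where the constant $C_0$ is fixed below.

\begin{enumerate}
\item \emph{Fit the cumulants.} For each $k$, let $\wh\theta_k=(\wh y_k,\wh z_k,\wh s_k)$ minimize $\|\wh T_k\theta-\wh D_k\|$ subject to $\|\theta-\theta_k^\circ\|_1\leq r$, up to an additive error $\delta$ in the objective.
\item \emph{Take ratios.} For each $j$, choose $k\neq j$ that maximizes $|\wh y_{k,j}|$. If the maximum is below $L^{-2}/2$, set $\wh w_j=0$ and $\wh b_{i,j}=0$ for all $i\neq j$. Otherwise set $\wh w_j=\wh y_{k,j}^{\,2}/\wh z_{k,j}$ and $\wh b_{i,j}=\wh y_{i,j}/\wh w_j$ for all $i\neq j$. Set $\wh b_{j,j}=1$.
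\item \emph{Find a sparse inverse.} For each $k$, let the row vector $u$ minimize $\|u\wh B-\mathbf e_k^\top\|_\infty$ subject to $\|u\|_1\leq L$. Set $\wh\lambda_{k,j}=-u_j$ if $j\neq k$ and $|u_j|>1/(2L)$, and $\wh\lambda_{k,j}=0$ otherwise.
\item \emph{Recenter.} Put $B'=(I-\wh\Lambda)^{-1}$ and $\theta_k^\circ=\big((\wh w_jb'_{k,j})_{j\neq k},\,(\wh w_j(b'_{k,j})^2)_{j\neq k},\,\wh s_k\big)$. Replace $r$ by $r/2+C_0\delta$.
\end{enumerate}

After $1+\lceil\log_2(r_0/\delta)\rceil$ rounds, return $\wh\Lambda$ and $\wh F=\wh A(I-\wh\Lambda)$. Step 1 is a convex quadratic program and Step 3 is a linear program, so the running time is polynomial.

\begin{proposition}\label{prop:stable}
There are positive constants $\mu,\delta_0,C_0,C$, depending only on $L$, such that the following holds. Under Assumption~\ref{ass:stable} and~\eqref{eq:input} with $\delta\leq\delta_0$, the matrix $\wh\Lambda$ has the same support as $\Lambda$, and every entry of $\wh\Lambda$ and column of $\wh F$ has error at most $C\delta$.
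\end{proposition}

\begin{proof}
We show that each round preserves the conditions $r\leq r_0$ and $\|\theta_k^\circ-\theta_k\|_1\leq r$ for all $k$. They hold at the start. Put $\gamma=\delta+\sqrt\mu\,r$. By taking $\mu$ and $\delta_0$ small, we may assume that $\gamma$ is below any given positive constant depending on $L$. The constants $C$ in the four steps do not depend on $\mu$, $\delta_0$ or $C_0$.

\emph{Step 1.} By~\eqref{eq:input}, we have $\|(\wh T_k-T_k)\theta\|\leq C\delta\|\theta\|_1$ for all $\theta$. The true $\theta_k$ is feasible and has objective at most $C\delta$. Since $\|\wh\theta_k-\theta_k\|_1\leq2r\leq2r_0$, it follows that $\|T_k(\wh\theta_k-\theta_k)\|\leq C\delta$. Proposition~\ref{prop:incoherent} gives $\|\wh\theta_k-\theta_k\|\leq C\gamma$.

\emph{Step 2.} If $j$ has no children, then $y_{k,j}=0$ for all $k\neq j$. Otherwise $j$ is a covering parent of its first child $k$ in a topological order, and $|y_{k,j}|=|w_j\lambda_{k,j}|\geq L^{-2}$. For small $\gamma$, the test separates these two cases. In the second case the chosen $k$ has $|y_{k,j}|\geq L^{-2}/2$, and hence $|z_{k,j}|=y_{k,j}^2/|w_j|\geq L^{-5}/4$. So $|\wh w_j-w_j|\leq C\gamma$ for all nodes $j$ with children. As $|w_j|\geq1/L$, every entry of $\wh B-B$ has magnitude at most $C\gamma$.

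\emph{Step 3.} Row $k$ of $I-\Lambda$ is feasible and has objective at most $C\gamma$. The minimizer therefore satisfies $\|uB-\mathbf e_k^\top\|_\infty\leq C\gamma$. It differs from row $k$ of $I-\Lambda$ by $(uB-\mathbf e_k^\top)(I-\Lambda)$. The entries of this vector have magnitude at most $C\gamma$, by the bound on the columns of $I-\Lambda$. For small $\gamma$, the threshold thus gives exactly the support of $\Lambda$. Each row and column of $\Lambda$ has at most $L^2$ non-zero entries. So each row and column of $\wh\Lambda-\Lambda$ has $\ell_1$ norm at most $C\gamma$.

\emph{Step 4.} We have $B'-B=\sum_{m\geq1}(B(\wh\Lambda-\Lambda))^mB$, so the rows of $B'-B$ have $\ell_1$ norm at most $C\gamma$. If $j$ has no children, then $b'_{k,j}=b_{k,j}=0$ for $k\neq j$. Together with the bounds on $\wh w_j-w_j$, on $\wh\theta_k-\theta_k$ and on the rows of $B$, this shows that the new centers satisfy
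\[
\|\theta_k^\circ-\theta_k\|_1\leq C_0\gamma=C_0\delta+C_0\sqrt\mu\,r
\]
for a constant $C_0$ that depends only on $L$. Choose $\mu$ with $C_0\sqrt\mu\leq1/2$ and $\delta_0$ with $2C_0\delta_0\leq r_0$. Then both conditions hold for the new radius.

After $m$ rounds, $r\leq2^{-m}r_0+2C_0\delta$. Hence $\gamma\leq C\delta$ in the last round. Step 3 gives the claims on $\wh\Lambda$. The claim on $\wh F$ follows from $\wh F-F=(\wh A-A)(I-\wh\Lambda)-A(\wh\Lambda-\Lambda)$.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(i)]
By~\eqref{eq:coupling}, $X^{(k)}-\eta$ is a sum of $q$ independent vectors with sixth central moments at most $C$. The Marcinkiewicz--Zygmund inequality in Hilbert space and the bound on $\eta$ give $\E\|X^{(k)}-\E X^{(k)}\|^6\leq Cq^3$. For independent copies $X_1,\ldots,X_4$ of $X^{(k)}$, the symmetrization of
\[
(X_1-X_2)\otimes(X_1-X_3)\otimes(X_1-X_4)
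\]
has mean $\kappa_3(X^{(k)})$ and expected squared norm at most $Cq^3$. By Chebyshev's inequality, an average of $Cq^3\delta^{-2}$ such tensors is within $\delta/6$ of $\kappa_3(X^{(k)})$ with probability at least $3/4$.

Form $C\log(q/\alpha)$ independent averages. Select the one that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality, more than half of the averages are within $\delta/6$ of the truth, except with probability $\alpha/(2q+2)$. In that event the selected average is within $\delta/2$. Estimate the means in the same way. Taking differences between contexts gives~\eqref{eq:input} with probability at least $1-\alpha$. Now apply Proposition~\ref{prop:stable}, with $\delta$ replaced by a small constant multiple of it.
\end{proof}

For the lower bound we construct two models whose distributions differ in only one context, where their means and covariances still agree.

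\begin{proof}[Proof of Theorem~\ref{thm:samples}(ii)]
Since $p\geq C\log q$, there are unit vectors $f_1,\ldots,f_q\in\R^p$ with pairwise inner products at most $\mu/2$ in magnitude. Put $a_1=f_1+f_2$ and $a_j=f_j$ for $j\geq2$. We define a model for each $\lambda\in[1,1+3\delta]$, where $\delta\leq\mu/6$. It has a single edge $1\to2$ of weight $\lambda$, and mixing matrix $A(I-\Lambda)$. Only the first column $f_1-(\lambda-1)f_2$ of this matrix depends on $\lambda$.

Let $\xi_1,\ldots,\xi_q$ be independent copies of a fixed bounded variable with mean $0$, variance $1$ and third moment $1$. Let $g_1,g_2,g_3\in\R$ and $g\in\R^p$ be standard Gaussians, independent of each other and of the $\xi_j$. Put $\tau^2=q/p$ and
\[
\epsilon_1=\xi_1+\sqrt{3/\lambda-1}\;g_1,\qquad\epsilon_2'=1+\xi_2+\sqrt{7-3\lambda}\;g_2,\qquad\eta=\tau g+\sqrt{4-3/\lambda}\;g_3\,a_1 .
\]
Let $\epsilon_j=\xi_j$ for $j\geq2$, and let $\epsilon_j'$ have the law of $1+\epsilon_j$ for $j\neq2$. Assumption~\ref{ass:stable} holds once $L$ exceeds an absolute constant.

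In a context $k\neq2$, the terms in $g_1$ and $g_3$ add up to $a_1$ times a Gaussian of variance $3$. So the law of $X^{(k)}$ does not depend on $\lambda$. By~\eqref{eq:coupling}, $X^{(2)}$ is the sum of $W_\lambda+\tau g$ and an independent vector whose law does not depend on $\lambda$, where
\[
W_\lambda=\epsilon_1(a_1-\lambda a_2)+\sqrt{7-3\lambda}\;g_2\,a_2+\sqrt{4-3/\lambda}\;g_3\,a_1 .
\]
The vector $W_\lambda$ has mean zero. Its covariance does not depend on $\lambda$, since
\[
\kappa_2(W_\lambda)=\tfrac3\lambda(a_1-\lambda a_2)^2+(7-3\lambda)a_2^2+\big(4-\tfrac3\lambda\big)a_1^2=4a_1^2-6a_1a_2+7a_2^2 .
\]
Write $W=W_1$ and $W'=W_{1+3\delta}$. We have $W_\lambda=M_\lambda(\xi_1,g_1,g_2,g_3)^\top$ for a $p\times4$ matrix $M_\lambda$ whose operator norm and Lipschitz constant in $\lambda$ are bounded by an absolute constant. The vector $(\xi_1,g_1,g_2,g_3)$ is sub-Gaussian. So there is an absolute constant $C_1$ with
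\[
\big\|\E W^{\otimes m}-\E W'^{\otimes m}\big\|^2\leq C_1^m\,m!\,\delta^2\qquad\text{for all }m,
\]
and the left side is zero for $m\leq2$.

We may take $\tau^2=q/p$ larger than any absolute constant. The density of $W+\tau g$ with respect to the law of $\tau g$ is
\[
\rho(s)=\E\exp\big(\langle s,W\rangle/\tau^2-\|W\|^2/(2\tau^2)\big).
\]
It is at least $1/2$ by Jensen's inequality. Define $\rho'$ in the same way from $W'$. A Gaussian integral gives $\E[\rho(\tau g)\rho'(\tau g)]=\E\exp(\langle W,W'\rangle/\tau^2)$ with $W$ and $W'$ independent, and similarly for $\rho^2$ and $\rho'^2$. The power series of these exponentials converge absolutely in expectation for large $\tau$. Hence the $\chi^2$ divergence between the laws of $W'+\tau g$ and $W+\tau g$ is at most
\[
2\,\E\big(\rho(\tau g)-\rho'(\tau g)\big)^2=2\sum_{m\geq3}\frac{\|\E W^{\otimes m}-\E W'^{\otimes m}\|^2}{m!\,\tau^{2m}}\leq4C_1^3\,\delta^2\,(p/q)^3 .
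\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and adding independent noise does not increase it. So its value between the two full data sets is at most $4C_1^3n\delta^2(p/q)^3$. An estimator as in the statement distinguishes the two models with probability $2/3$. By Pinsker's inequality, the divergence must then be at least $2/9$, which gives the bound on $n$.
\end{proof}

\section{Outlook}\label{sec:outlook}

With an intervention on each latent node, the number of observed variables and the cumulant order needed for LCD are governed by the in-degree of the latent graph. The threshold is exact for order three. For higher orders, Corollary~\ref{cor:threshold} gives only its leading term in $p$. Theorem~\ref{thm:main} also leaves out the case of two observed variables.

\begin{problem}
Determine $\Delta(p,d)$ for $d\geq4$, and for $p=2$.
\end{problem}

Identifiability holds for constant $p$, but our estimator needs $p$ of order at least $\log q$.

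\begin{problem}
Fix $L$ and a large constant $p$, and let $F$ be random. Do polynomially many samples suffice under Assumption~\ref{ass:stable}(a)--(c)?
\end{problem}

The induction in Section~\ref{sec:recovery} relies on recovering all weights upstream of a node. This is impossible under soft interventions~\cite{LMS24}. It is open whether cumulants of bounded order still determine the soft-compatible class of DAGs defined there.

On the algorithmic side, we have not optimized the dependence of the constants on $L$ or tested the estimator numerically. The mean shift in Assumption~\ref{ass:stable}(a) serves only to estimate $A$. A quantitative version of Proposition~\ref{prop:factor} would extend Theorem~\ref{thm:samples}(i) to centered errors.

\end{document}
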